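# Expression Evaluation Without Robustness: The Factor Is Four

Claude

*Autonomous unpublished manuscript*

## Abstract

To evaluate an array expression on a data parallel machine, one must choose a position for each intermediate result. Gilbert and Schreiber gave a two-pass algorithm that minimizes the total cost of moving data, provided the communication metric has a property they call robustness.

The algorithm makes sense without that property, in any metric whose closed bounded sets are compact. We ask how far from optimal it can then be. We show that it never loses more than a factor of four. On binary expression trees of height $h$, the worst-case ratio over all such metrics is exactly $4-F_{h+3}/2^{h-1}$, where $F_j$ is the $j$th Fibonacci number. The ratio is exactly 2 for Euclidean space of dimension at least two, and its supremum over toroidal meshes is also 2.

The worst case at every height is already approached in the unit-cost edit distance on binary strings. With unit costs, therefore, four is the exact worst-case ratio of two classical heuristics for aligning sequences on a given evolutionary tree: the sequence graph method and direct optimization.

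**Keywords:** data parallel architecture, Steiner trees, approximation ratio, tree alignment.

## 1 Introduction

### 1.1 The problem

The operands of an array expression may lie in different parts of a parallel machine, and two arrays must be brought together before they can be combined. If the cost of a move is given by a metric, then planning the evaluation amounts to embedding the expression tree in a metric space, with its leaves fixed, so that its total length is small.

Gilbert and Schreiber [5] do this in two passes. The first pass goes up the tree and gives each node a set of candidate positions, namely those on shortest connections between the sets of its two children. The second pass goes down and selects one candidate for each node. This generalizes the methods of Farris [3], Fitch [4], and Hartigan [6] for evolutionary trees. Gilbert and Schreiber prove that the result is optimal if the metric is *robust*. They observe that Euclidean distance is not robust, and they list several other metrics, including tori and string mutation distance, for which their theorem gives no guarantee.

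Our question is what the same algorithm does in such a metric. For example, take a ring of 21 processors numbered $0,\ldots,20$, and the expression

$$\big((A_1\oplus A_2)\otimes(A_3\oplus A_4)\big)\odot A_5 .$$

Let $A_1$ and $A_3$ be at position 0, let $A_2$ and $A_5$ be at 10, and let $A_4$ be at 11. The candidate sets for the two sums are arcs that leave position 0 in opposite directions. They meet only at 0, so the algorithm performs $\otimes$ there and pays 30 in all. Performing every operation at position 10 costs only 21. The two arcs very nearly meet at the right place, but the algorithm forgets this. One might expect such errors to compound without limit in a deep expression.

In this paper we show that they do not. Under a compactness assumption that makes the algorithm well defined, the loss is at most a factor of four, and four is best possible. The table gives the supremum of the ratio of the algorithm's cost to the minimum cost, for each class of metrics we consider.

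| Metrics | Worst-case ratio |
|---|---|
| All metrics, trees of height $h$ | $4-F_{h+3}/2^{h-1}$ |
| Unit-cost edit distance on two or more symbols, height $h$ | $4-F_{h+3}/2^{h-1}$ |
| $l_p$ on $\mathbb R^k$, for $1<p<\infty$ and $k\ge2$ | 2 |
| Tori of all sizes and dimensions | 2 |
| $l_\infty$ on $\mathbb R^k$ or a rectangular grid | at most 2 |
| Power-of-two news on finite grids of all sizes | between 2 and 4 |

The closest earlier work is in biology, where the algorithm has long been used in a metric that is not robust. For strings it is the sequence graph method of Kruskal and Sankoff [9] and Hein [7], and a pruned version is Wheeler's direct optimization [17]. Varón and Wheeler [14] survey these heuristics and compare direct optimization experimentally with linear programming bounds. Schwikowski and Vingron [13] obtain a factor of two for a related heuristic that is free to choose the tree. For a given tree, we know of no earlier constant bound for any of these methods.

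Other algorithms have better guarantees, and we do not improve on them. Dynamic programming over all positions is exact in a finite metric [12], and Chatterjee, Gilbert, Schreiber, and Teng [2] make it efficient for several architectures. Wang, Jiang, and Lawler [16] obtain a factor of two in any metric by placing internal nodes at leaf positions, and they extend this to an approximation scheme for strings; see also [15]. Our proofs of the factor two resemble theirs in charging each edge of an optimal tree twice. The factor four needs a different argument, because candidate sets can drift away from all the leaves.

Section 5 treats three variations.

- The metric may satisfy a weakened robustness inequality. We give a bound that falls continuously from 4 to 1 as the inequality is strengthened.
- We could keep a single midpoint in place of each candidate set. The ratio then becomes unbounded.
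- We could try every root for the tree, or improve the output one node at a time. Neither device lowers the factor of four for general metrics.

### 1.2 Definitions

Let $d$ be a metric on a set $P$ of *positions*. We assume throughout that closed bounded sets are compact. This covers finite machines, finite-dimensional normed spaces, and edit distance over a finite alphabet. The *interval* between two positions is

$$[a,b]=\{p\in P\mid d(a,p)+d(p,b)=d(a,b)\}.$$

For nonempty compact sets $X$ and $Y$, let $d(X,Y)$ be the least value of $d(a,b)$ with $a\in X$ and $b\in Y$. A pair that attains it is a *closest pair*. Following [5], the *generalized intersection* is

$$X\overset{*}{\cap}Y=\{p\in P\mid d(p,X)+d(p,Y)=d(X,Y)\}.$$

It is nonempty and compact. By the triangle inequality, it is the union of the intervals $[a,b]$ over all closest pairs. The sets obtained from single positions by repeating this operation are *generalized intervals*. The metric is *robust* if

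$$d(p,I)+d(p,J)\ge d(I,J)+d(p,I\overset{*}{\cap}J)$$

for all positions $p$ and generalized intervals $I,J$.

Let $T$ be a rooted tree in which every internal node has two children and every leaf has a fixed position. Its *height* is the largest number of edges on a path from the root to a leaf. The subtree rooted at $x$ is $T(x)$. Whenever $x$ is an internal node, $y$ and $z$ denote its children.

An *embedding* $\sigma$ assigns positions to the internal nodes and keeps those of the leaves. Its cost, $\mathrm{cost}(\sigma,T)$, is the sum of the lengths of the edges, and the least possible cost is $\mathrm{mincost}(T)$. The expression may not be rearranged.

The algorithm of [5] is as follows.

**Step 1.** For each leaf $x$, let $S(x)$ consist of its fixed position.

**Step 2.** Going up the tree, let $S(x)=S(y)\overset{*}{\cap}S(z)$.

**Step 3.** Give the root any position in its set.

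**Step 4.** Going down the tree, give each other node $v$ a position $\pi(v)\in S(v)$ nearest to the position of its parent.

We call this the *full run*. We also allow Step 2 to discard some candidates. In a *pruned run*, $S(x)$ may be any nonempty compact set with the following property: every $p\in S(x)$ lies in $[a,b]$ for some closest pair $(a,b)$ of $S(y)$ and $S(z)$ such that $a$ and $b$ both belong to $S(x)$. The full run is one of the pruned runs.

For a given run, put

$$D(x)=d(S(y),S(z)),\qquad \mathrm{alg}(T)=\sum_{x\text{ internal}}D(x).$$

**Lemma 1** *In a pruned run, the output $\pi$ costs $\mathrm{alg}(T)$, whatever choices are made in Steps 3 and 4. At each internal node, $(\pi(y),\pi(z))$ is a closest pair of $S(y)$ and $S(z)$, and $\pi(x)\in[\pi(y),\pi(z)]$. The choices can be made so that $\pi(y),\pi(z)\in S(x)$ for every internal node $x$.*

**Proof.** Since $\pi(x)\in S(y)\overset{*}{\cap}S(z)$, the two edges below $x$ have total length $D(x)$. This gives the first two statements. For the third, take the pair $(a,b)$ that the definition provides for $p=\pi(x)$. Then

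$$d(p,a)+d(p,b)=D(x)\le d(p,S(y))+d(p,S(z)),$$

so $a$ and $b$ are legal choices in Step 4. ∎

The *worst-case ratio* of a metric is the supremum of $\mathrm{alg}(T)/\mathrm{mincost}(T)$ for the full run, over all trees and leaf positions with positive minimum cost.

Finally, let $F_1=F_2=1$ and $F_{j+2}=F_{j+1}+F_j$, and define

$$\rho_h=\sum_{j=1}^{h}\frac{F_j}{2^{j-1}}=4-\frac{F_{h+3}}{2^{h-1}}.$$

The second form follows by induction from $2F_{h+3}-F_{h+4}=F_{h+1}$. The sequence begins $1,\ 3/2,\ 2,\ 19/8$ and increases to 4.

## 2 Arbitrary metrics

In this section we find the worst case over all metrics. The main theorem rests on a comparison of two growth rates. An error made low in the tree grows like the Fibonacci numbers as it moves up, but it is also halved at each level, because each node averages the errors of its two children.

**Theorem 2** *Let $T$ have height $h\ge1$. Every pruned run, and in particular the full run, satisfies*

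$$\mathrm{alg}(T)\le\rho_h\,\mathrm{mincost}(T)\le4\,\mathrm{mincost}(T).$$

**Proof.** Let $\sigma$ be a minimum-cost embedding, and choose $\pi$ as in the last statement of Lemma 1. We measure the error at a node $x$ in two ways:

$$e(x)=d(\sigma(x),S(x)),\qquad r(x)=d(\sigma(x),\pi(x)).$$

Both vanish at leaves. For $j\ge1$, let $W_j(x)$ be the total length under $\sigma$ of the edges whose lower end is exactly $j$ generations below $x$. Thus $W_1(x)$ is the length of the two edges below an internal node $x$, and $W_{j+1}(x)=W_j(y)+W_j(z)$.

For an internal node, put

$$E(x)=d(\sigma(x),S(y))+d(\sigma(x),S(z)),$$
$$R(x)=d(\sigma(x),\pi(y))+d(\sigma(x),\pi(z)).$$

The triangle inequality gives

$$E(x)\le e(y)+e(z)+W_1(x),\qquad R(x)\le r(y)+r(z)+W_1(x). \tag{1}$$

We also have

$$D(x)\le E(x),\qquad 2e(x)\le R(x),\qquad 2r(x)\le R(x)+D(x). \tag{2}$$

The first of these is the triangle inequality. The second holds because $\pi(y)$ and $\pi(z)$ both belong to $S(x)$. For the third, go from $\sigma(x)$ to $\pi(x)$ once through $\pi(y)$ and once through $\pi(z)$, and add the two lengths.

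We claim that every node satisfies

$$e(x)\le\sum_{j\ge1}\frac{F_{j+1}}{2^j}W_j(x),\qquad r(x)\le\sum_{j\ge1}\frac{F_{j+2}}{2^j}W_j(x). \tag{3}$$

This is trivial for leaves. Suppose it holds for $y$ and $z$. Substitute it in (1), shift the index, and use $F_1=F_2=1$ for the term $W_1(x)$. The result is

$$E(x)\le\sum_{j\ge1}\frac{F_j}{2^{j-1}}W_j(x),\qquad R(x)\le\sum_{j\ge1}\frac{F_{j+1}}{2^{j-1}}W_j(x). \tag{4}$$

By (2), $e(x)\le R(x)/2$ and $r(x)\le(R(x)+E(x))/2$. Together with (4) and the Fibonacci recurrence, these prove (3) for $x$.

Now sum $D(x)\le E(x)$ over the internal nodes and apply (4). For each $j$, an edge is counted in $W_j(x)$ for at most one node $x$, and for none if $j>h$. Hence $\mathrm{alg}(T)\le\rho_h\,\mathrm{cost}(\sigma,T)$. ∎

The inequalities in this proof can all be nearly tight at once.

**Theorem 3** *For every $h\ge1$ and $\varepsilon>0$, there are a finite metric and a tree of height $h$ for which the full run has $\mathrm{alg}(T)/\mathrm{mincost}(T)\ge\rho_h/(1+\varepsilon)$.*

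**Proof.** Start with a complete binary tree of height $h$, with its leaves at level 0 and its root at level $h$. Give length $F_j$ to the edges between levels $j-1$ and $j$. Add a *hub* $o$, and join it to every leaf by a *spoke* of length $1+\varepsilon$. The positions are the vertices of this graph, and $d$ is shortest path distance.

Assign the number 0 to the hub and $F_{j+2}+\varepsilon$ to each vertex at level $j$. Along every edge this number changes by exactly the length of the edge, and every vertex can be reached from the hub by a path on which it increases. It is therefore the distance from the hub.

Let $T$ be a copy of the binary tree, with each leaf fixed at the corresponding vertex. We show by induction that a node $x$ at level $j\ge1$ has

$$S(x)=\{y,x,z\},\qquad D(x)=2F_j.$$

The sets $S(y)$ and $S(z)$ are both at distance $F_j+\varepsilon$ from the hub. For $j\ge2$ this is because their lowest vertices are at level $j-2$, and for $j=1$ it is because $F_1=F_2$. A path between them through the hub is therefore longer than $2F_j$. Any other path between them contains the path $y,x,z$, which has length $2F_j$. So $(y,z)$ is the only closest pair and $[y,z]=\{y,x,z\}$, as required.

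It follows that

$$\mathrm{alg}(T)=\sum_{j=1}^h2^{h-j}\cdot2F_j=2^h\rho_h.$$

Placing every internal node at the hub costs $2^h(1+\varepsilon)$. ∎

## 3 Specific metrics

Several metrics listed in [5] behave better than the general case. Throughout this section we consider the full run. We begin with one tool for upper bounds and one for lower bounds.

**Lemma 4** *Suppose that*

$$d(q,p)+d(q,[a,b])\le d(q,a)+d(q,b) \tag{5}$$

*for all positions $q,a,b$ and all $p\in[a,b]$. Then the worst-case ratio is at most 2.*

**Proof.** Use the notation of Theorem 2. In the full run, $S(x)$ contains $[\pi(y),\pi(z)]$, so (5) gives $r(x)+e(x)\le R(x)$. Add $D(x)\le E(x)$ and apply (1):

$$D(x)+r(x)+e(x)\le r(y)+e(y)+r(z)+e(z)+2W_1(x).$$

When we sum over internal nodes, the errors cancel except at the root, where they are nonnegative, and at the leaves, where they vanish. Thus $\mathrm{alg}(T)\le2\,\mathrm{cost}(\sigma,T)$. ∎

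**Lemma 5** *If $a,b,c$ are distinct positions with $[c,a]\cap[c,b]=\{c\}$, then the worst-case ratio is at least*

$$\frac{d(c,a)+d(c,b)}{d(c,a)+d(a,b)}.$$

**Proof.** Let $T_0$ be a leaf at $c$. Let $T_{i+1}$ be the expression $(T_i\oplus a)\otimes(T_i\oplus b)$, where $a$ and $b$ stand for leaves at those positions. By induction, the root of $T_i$ has candidate set $\{c\}$, and

$$\mathrm{alg}(T_i)=(2^i-1)\big(d(c,a)+d(c,b)\big).$$

The tree has $2^i$ leaves at $c$ and $2^i-1$ at each of $a$ and $b$. Placing all internal nodes at $a$ costs $2^id(c,a)+(2^i-1)d(a,b)$. Let $i$ tend to infinity. ∎

**The Euclidean and other strictly convex metrics.** For a strictly convex norm on $\mathbb R^k$ with $k\ge2$, the worst-case ratio is exactly 2. This includes $l_p$ for $1<p<\infty$.

In such a norm, $[a,b]$ is the line segment from $a$ to $b$. By convexity, the first term of (5) is at most the larger of $d(q,a)$ and $d(q,b)$. The second term is at most the smaller, so Lemma 4 applies. For the lower bound, use Lemma 5 in a coordinate plane with $c=(0,0)$, $a=(1,0)$, and $b=(1,\varepsilon)$, and let $\varepsilon$ tend to zero.

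**The $l_\infty$ metric.** On $\mathbb R^k$, or on a product of intervals of integers, the ratio is at most 2 in every dimension.

To verify (5), write $\alpha=d(q,a)$, $\beta=d(q,b)$, and $\gamma=d(a,b)$. Every $p\in[a,b]$ has $d(q,p)\le(\alpha+\beta+\gamma)/2$, and in the integer case we may round this bound down. Let $s=(\alpha+\beta-\gamma)/2$, rounded up in the integer case. It suffices to show that $d(q,[a,b])\le s$.

Consider the balls about $q$, $a$, and $b$ with radii $s$, $\alpha-s$, and $\gamma-\alpha+s$. The radii are nonnegative, and any two sum to at least the distance between their centers. In each coordinate the balls give three pairwise intersecting intervals, which must have a common point. Hence the balls have a common point. It lies in $[a,b]$ and is within $s$ of $q$.

**Toroidal metrics.** The ratio is at most 2 on every torus, and it approaches 2 on large rings of odd size. For the lower bound, take a ring of $2\ell+1$ processors and apply Lemma 5 with $c=0$, $a=\ell$, and $b=\ell+1$. This gives $2\ell/(\ell+1)$.

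Inequality (5) fails for three equally spaced points on a large ring, so the upper bound needs a separate argument. First consider a single ring, and fix a minimum-cost embedding $\sigma$. We claim that every $p\in S(x)$ lies in an arc $A\subseteq S(x)$ whose ends $s,t$ satisfy

$$\mathrm{alg}(T(x))+d(\sigma(x),s)+d(\sigma(x),t)\le2\,\mathrm{cost}(\sigma,T(x)). \tag{6}$$

An arc may be a single point, which then counts as both ends. The claim is trivial at a leaf.

At an internal node, choose a closest pair $(a,b)$ of $S(y)$ and $S(z)$ with $p\in[a,b]$. By induction there are arcs $A_y\ni a$ and $A_z\ni b$ satisfying (6) for $y$ and $z$. List their four ends, with repetitions. There are two cases.

- If $D(x)>0$, let $A$ be a shortest path from $a$ to $b$ through $p$. The point $a$ is an end of $A_y$, since otherwise a neighbor of $a$ in $S(y)$ would be closer to $b$. Likewise $b$ is an end of $A_z$. The other two entries of the list lie in $S(y)$ and $S(z)$ respectively, so their distances from $\sigma(x)$ sum to at least $D(x)$.
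- If $D(x)=0$, then $p=a=b$. Form $A$ by extending from $p$ in each direction until we first reach the end of $A_y$ or $A_z$ in that direction. Again the ends of $A$ are two entries of the list, and the distances of the other two from $\sigma(x)$ sum to at least $D(x)$.

In both cases $A\subseteq S(x)$, and $D(x)+d(\sigma(x),s)+d(\sigma(x),t)$ is at most the sum of the distances from $\sigma(x)$ to the four entries. That sum is at most $2W_1(x)$, plus the distances from $\sigma(y)$ to the ends of $A_y$, plus those from $\sigma(z)$ to the ends of $A_z$. Adding (6) for $y$ and $z$ proves (6) for $x$. At the root it gives the factor 2.

The metric of a torus is a sum of ring metrics. For product sets $X$ and $Y$, the quantity $d(p,X)+d(p,Y)-d(X,Y)$ is a sum of nonnegative terms, one for each coordinate. Generalized intersections are therefore computed coordinatewise. Both $\mathrm{alg}$ and $\mathrm{mincost}$ are then sums over the coordinates, and the bound follows.

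**The power-of-two-news metric.** Here a step along an axis of a finite grid costs one if its length is a power of two. Theorem 2 bounds the ratio by 4. We show that the supremum over grid sizes is at least 2, even in one dimension.

We use the following fact [10]. A representation of an integer as a sum of terms $\pm2^i$ has the fewest possible terms if its exponents are distinct and no two are consecutive. Thus $M_k=1+4+\cdots+4^{k-1}$ needs $k$ terms. So does $M_k+1=2\cdot4^{k-1}-2M_{k-1}$, where $M_0=0$.

Every shortest representation has distinct exponents, since equal ones could be merged or cancelled. A shortest representation of the odd number $M_k$ contains $+1$ or $-1$, and $-1$ would leave $k$ more terms to supply. It therefore consists of $+1$ and four times a shortest representation of $M_{k-1}$. By induction all its terms are positive. Halving shows that the same is true for $2M_k$.

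On a grid containing $-M_k,\ldots,2M_k+1$, the intervals from $c=0$ to $a=2M_k$ and to $b=-M_k$ therefore meet only at $c$. Since $a-b=4^k-1$, we have $d(a,b)\le2$. Lemma 5 gives a ratio of at least $2k/(k+2)$. We have not determined the exact supremum for this metric or for $l_\infty$.

**String mutation distance.** This metric is as bad as any. The proof occupies the next section.

## 4 Algorithms for strings

In this section the positions are strings over a finite alphabet $\Sigma$ containing 0 and 1. The metric is edit distance, in which insertions, deletions, and substitutions each cost one.

### 4.1 Sequence graphs and direct optimization

An *alignment* writes two strings in two rows, with gap symbols "$-$" inserted so that the rows have equal length and no column has two gaps. A column is *costly* if its entries differ. The cost of an alignment is its number of costly columns, and $d(a,b)$ is the least cost of an alignment of $a$ with $b$. A *hybrid* of an alignment is a string formed by choosing one entry from each column and deleting the gaps.

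The interval $[a,b]$ consists of the hybrids of the optimal alignments of $a$ with $b$. Such a hybrid lies in the interval because it can be reached by doing some of the edits and postponing the rest. Conversely, suppose $p\in[a,b]$. Merge optimal alignments of $a$ with $p$ and of $p$ with $b$ into three rows, with $p$ in the middle. The outer rows give an alignment of cost at most $d(a,p)+d(p,b)=d(a,b)$. It is therefore optimal, and the triangle inequality is tight in every column. So each middle entry equals one of the outer entries.

An *alignment run* chooses, at each internal node, a nonempty family of optimal alignments of closest pairs of $S(y)$ and $S(z)$. It takes $S(x)$ to be the set of all their hybrids. The two aligned strings are themselves hybrids, so every alignment run is a pruned run.

The sequence graph method [7, 9, 13] represents sets of this kind by the paths in an acyclic graph. When it keeps every optimal alignment of every closest pair, it is the full run.

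Direct optimization [14, 17] keeps less. With unit costs it has the following form. A *profile* is a sequence of nonempty subsets of $\Sigma\cup\{-\}$. It represents the strings obtained by selecting one entry from each subset and deleting gaps. The profiles of the two children are aligned, with $\{-\}$ as padding, so as to minimize the number of columns containing disjoint sets. For a column containing $U$ and $V$, the parent's profile receives $U\cap V$ if that is nonempty, and $U\cup V$ otherwise.

This too is an alignment run. Any alignment of two represented strings extends to an alignment of the profiles at no greater cost, by putting each subset from which a gap was selected opposite $\{-\}$. In the other direction, take the chosen alignment of profiles. Select equal entries in each column whose sets meet, select one entry from each set in the other columns, and drop the double gaps. This gives an alignment of strings with the same cost, which must be an optimal alignment of a closest pair. The parent's profile represents exactly the hybrids of the alignments obtained in this way.

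Theorem 2 therefore bounds the ratio of both heuristics by $\rho_h$. We make no claim about their variants for affine gap costs.

### 4.2 A worst case for strings

It is not enough to copy the distances of Theorem 3 into strings, because the algorithm has access to every string in every interval. We must control the candidate sets exactly.

The construction uses two known ideas. Fixed markers make edit distance imitate Hamming distance (see [1] and its references). Cheap shifts make edit distance resemble a quotient of the hypercube, as in the work of Khot and Naor [8]. We arrange that a good embedding needs shifts, while the algorithm always has a slight preference for alignments without them.

For $u\in\{0,1\}^m$, let

$$\hat u=(0,u_1,0,u_2,\ldots,0,u_m,0).$$

The *block* $B(u)$ is a concatenation of $2m+1$ *cells*, of which the $i$th is the string $0\,1^{i+1}\,0\,\hat u_i$. All blocks have the same length $Q>m$. In a concatenation of blocks, the word $0\,1^{i+1}\,0$ occurs only at the start of an $i$th cell.

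**Lemma 6** *Let $a$ and $b$ each be a concatenation of $N$ blocks. Suppose that $u$ and $v$ differ in at least $\delta$ coordinates whenever $B(u)$ is any block of $a$ and $B(v)$ is any block of $b$. Then every alignment of $a$ with $b$ that contains a gap costs more than $N\delta$.*

**Proof.** Fix an alignment. The *span* of a cell or block of $a$ consists of the columns from its first symbol through its last. Call a cell *intact* if its span has no costly column. An intact $i$th cell lies opposite an identical $i$th cell of $b$. Its *offset*, meaning its position in $b$ minus its position in $a$, is thus a multiple of $Q$.

Consider a block $B(u)$ of $a$ whose span costs at most $\delta$. Since $\delta\le m$, it has an intact cell. The offsets of its intact cells differ by at most $\delta<Q$, so they are equal. All these cells therefore lie opposite a single block $B(v)$ of $b$.

There are at least $\delta$ cells where $\hat u$ and $\hat v$ differ, and none of them is intact. Hence the span of the block costs exactly $\delta$, each of these cells has exactly one costly column, and the span has no other costly column. Each of these cells has even index, so it lies between two intact cells with equal offsets. Its single costly column cannot contain a gap, for that would change the offset.

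Thus the span of every block costs at least $\delta$, and costs more if it contains a gap. The spans are disjoint, and every column outside them is costly. The lemma follows. ∎

**Theorem 7** *For every $h\ge1$ and $\varepsilon>0$, binary strings can be placed at the leaves of the complete binary tree $T$ of height $h$ so that every alignment run satisfies*

$$\mathrm{alg}(T)/\mathrm{mincost}(T)\ge\rho_h/(1+\varepsilon).$$

*Consequently, for unit-cost edit distance on strings of unrestricted length, both the full run and direct optimization have worst-case ratio exactly $\rho_h$ on trees of height $h$, and exactly 4 over all trees.*

**Proof.** Take the graph of Theorem 3, but with spokes of length exactly one. Subdivide each edge of length $F_j$ into $F_j$ edges of length one. A node at level $j$ is now at distance $F_{j+2}$ from the hub.

Let $m$ be the number of edges. We identify sets of edges with vectors in $\{0,1\}^m$ and add them modulo 2. A set is *even* if it meets every vertex in an even number of edges.

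For a node $x$ of $T$, let $f_x$ be the tree path from the root to $x$. Let $L_x=f_y+f_z$ be the tree path joining its children, and let $L_x$ be empty if $x$ is a leaf. Fix even sets $c_0,\ldots,c_{N-1}$, to be specified later. Let $H(x)$ be the set of all strings

$$B(c_0+f_x+u_0)\,B(c_1+f_x+u_1)\cdots B(c_{N-1}+f_x+u_{N-1}),\qquad u_t\subseteq L_x.$$

For a leaf this is a single string, which we take as its position.

*The cost of the algorithm.* We show by induction that a node $x$ at level $j\ge1$ has $S(x)=H(x)$ and $D(x)=2NF_j$.

Compare block $s$ of a string in $H(y)$ with block $t$ of a string in $H(z)$. Outside $L_y\cup L_z$, the sum of their vectors agrees with

$$J=L_x+c_s+c_t.$$

The only vertices of odd degree in $J$ are $y$ and $z$, so $J$ contains a simple path between them. If this path avoids the hub, it is $L_x$, which has $2F_j$ edges, none of them in $L_y\cup L_z$. Suppose instead that it passes through the hub. The vertices $y$ and $z$, and all vertices of $L_y$ and $L_z$, are at distance at least $F_j$ from the hub. So the path has $F_j$ edges on each side of the hub that are not in $L_y\cup L_z$. In both cases the two vectors differ in at least $2F_j$ coordinates.

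By Lemma 6, any alignment with a gap between a string of $H(y)$ and a string of $H(z)$ costs more than $2NF_j$. If the two strings are given by sets $u_t\subseteq L_y$ and $v_t\subseteq L_z$, then their alignment without gaps costs

$$\sum_t|L_x+u_t+v_t|=2NF_j+\sum_t\big(|u_t|+|v_t|\big),$$

because $L_x$, $L_y$, and $L_z$ are disjoint.

Thus $D(x)=2NF_j$. There is exactly one closest pair, in which every $u_t$ and $v_t$ is empty, and its only optimal alignment has no gaps. The hybrids of this alignment are the strings whose block $t$ is $B(c_t+f_y+w_t)$, for arbitrary sets $w_t\subseteq L_x$. Since $f_x+f_y\subseteq L_x$, these are exactly the strings of $H(x)$. This completes the induction, and gives

$$\mathrm{alg}(T)=N\,2^h\rho_h. \tag{7}$$

*A cheap embedding.* We now choose the even sets. Number the leaves $0,\ldots,n-1$, where $n=2^h$. Let $g_i$ be $f_i$ together with the spoke at leaf $i$. Each $g_i$ is a path from the root to the hub, so $g_i+g_0$ is even.

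Take an integer $K\ge2$ with $(m+2Q)/K\le\varepsilon$, and let $N=K^n$. For $0\le t<N$, write $t=\sum_i t_iK^i$ in base $K$, and put

$$c_t=\sum_{i=0}^{n-1}t_i\,(g_i+g_0)\pmod 2.$$

Let $\omega$ be the string whose block $t$ is $B(c_t+g_0)$.

To compare leaf $i$ with $\omega$, align block $t$ of the leaf with block $t+K^i$ of $\omega$, for $0\le t<N-K^i$. If $t_i\ne K-1$, adding $K^i$ causes no carry, and so

$$c_{t+K^i}+g_0=c_t+g_i.$$

This differs from $c_t+f_i$ only in the spoke, so the two blocks differ in one symbol. At most $N/K$ pairs of blocks have $t_i=K-1$, and each such pair costs at most $m$. Each string also has $K^i\le N/K$ unpaired blocks, which we align with gaps. The distance from leaf $i$ to $\omega$ is therefore at most

$$N+\frac{mN}{K}+\frac{2QN}{K}\le N(1+\varepsilon).$$

Placing every internal node at $\omega$ costs at most $N2^h(1+\varepsilon)$. With (7), this proves the lower bound. Theorem 2 supplies the matching upper bound. ∎

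These strings are exponentially long in the number of leaves. We do not know how short a family of examples with ratio approaching 4 can be.

## 5 Other variations

### 5.1 Partially robust metrics

For $0\le\theta\le1$, call a metric *$\theta$-robust* if

$$d(p,I)+d(p,J)\ge d(I,J)+\theta\,d(p,I\overset{*}{\cap}J)$$

for all positions $p$ and generalized intervals $I,J$. Every metric is 0-robust, and 1-robust means robust.

**Theorem 8** *The worst-case ratio of a $\theta$-robust metric is at most $(4-2\theta)/(1+\theta)$.*

**Proof.** Use the notation of Theorem 2 for the full run. Taking $p=\sigma(x)$ in the hypothesis strengthens the first inequality of (2) to $D(x)+\theta e(x)\le E(x)$.

Let $\bar e$ and $\bar r$ be the sums of $e$ and $r$ over all nodes. Write $C=\mathrm{alg}(T)$ and $W=\mathrm{mincost}(T)$. Summing over internal nodes and applying (1), we get

$$C+\theta\bar e\le\bar e+W,\qquad 2\bar e\le\bar r+W,\qquad 2\bar r\le\bar r+W+C.$$

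The last two inequalities give $\bar e\le W+C/2$. The first then gives $C\le W+(1-\theta)(W+C/2)$, which rearranges to the stated bound. ∎

At $\theta=1$ this recovers the optimality result of Gilbert and Schreiber, and at $\theta=0$ it gives the factor four. We do not know whether it is sharp in between.

### 5.2 Keeping fewer candidates

A pruned run need keep only three positions at each node: a closest pair and any one point between them. Theorem 2 still applies. If we discard the pair and keep only a midpoint, however, the ratio is unbounded.

To see this, replace the edge lengths $F_j$ in Theorem 3 by $2^{j-1}$. Level $j$ is then at distance $2^j+\varepsilon$ from the hub. Two siblings at level $j-1$ are joined by a tree path of length $2^j$, and every route through the hub is longer. Their parent is therefore their only midpoint. The midpoint rule pays $h2^h$, while the hub embedding costs $2^h(1+\varepsilon)$. With $n=2^h$ operands, the ratio is at least $(\log_2n)/(1+\varepsilon)$.

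### 5.3 Rerooting and local improvement

The minimum cost does not change if we suppress the root and insert a new root on any edge. We could therefore run the algorithm once for each edge and keep the best answer.

In the example of Theorem 3, choose a path from the old root to a leaf that passes through the selected edge. The subtrees hanging from this path are complete, have heights $0,\ldots,h-1$, and keep their candidate sets after rerooting. Every choice of root thus costs at least

$$\sum_{j=1}^{h-1}2^j\rho_j=(4-o(1))\,2^h,$$

and the worst-case ratio over all metrics remains 4.

We could also follow the algorithm with local improvement in the manner of Sankoff, Cedergren, and Lapalme [11], moving one internal node whenever that lowers the cost. In the same example, one possible output is $\pi(x)=x$ for all $x$. Each internal node then lies on a shortest path between every two of its neighbors. For the two children this was shown in Theorem 3, and for a child and the parent it follows from their distances to the hub. Such a point minimizes the sum of the distances to its neighbors. No single move lowers the cost, so the worst-case ratio is again 4.

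## References

[1] Sudatta Bhattacharya, Sanjana Dey, Elazar Goldenberg, Mursalin Habib, Bernhard Haeupler, Karthik C. S., and Michal Koucký. Constant rate isometric embeddings of Hamming metric into edit metric. arXiv:2504.03605, 2025.

[2] Siddhartha Chatterjee, John R. Gilbert, Robert Schreiber, and Shang-Hua Teng. Optimal evaluation of array expressions on massively parallel machines. *ACM Transactions on Programming Languages and Systems*, 17:123–156, 1995.

[3] James S. Farris. Methods for computing Wagner trees. *Systematic Zoology*, 19:83–92, 1970.

[4] Walter M. Fitch. Toward defining the course of evolution: Minimum change for a specific tree topology. *Systematic Zoology*, 20:406–416, 1971.

[5] John R. Gilbert and Robert Schreiber. Optimal expression evaluation for data parallel architectures. *Journal of Parallel and Distributed Computing*, 13:58–64, 1991.

[6] J. A. Hartigan. Minimum mutation fits to a given tree. *Biometrics*, 29:53–65, 1973.

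[7] Jotun Hein. A new method that simultaneously aligns and reconstructs ancestral sequences for any number of homologous sequences, when the phylogeny is given. *Molecular Biology and Evolution*, 6:649–668, 1989.

[8] Subhash Khot and Assaf Naor. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334:821–852, 2006.

[9] Joseph B. Kruskal and David Sankoff. An anthology of algorithms and concepts for sequence comparison. In *Time Warps, String Edits, and Macromolecules*. Addison-Wesley, 1983.

[10] George W. Reitwiesner. Binary arithmetic. *Advances in Computers*, 1:231–308, 1960.

[11] David Sankoff, R. J. Cedergren, and Guy Lapalme. Frequency of insertion-deletion, transversion, and transition in the evolution of 5S ribosomal RNA. *Journal of Molecular Evolution*, 7:133–149, 1976.

[12] David Sankoff and Pascale Rousseau. Locating the vertices of a Steiner tree in an arbitrary metric space. *Mathematical Programming*, 9:240–246, 1975.

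[13] Benno Schwikowski and Martin Vingron. The deferred path heuristic for the generalized tree alignment problem. *Journal of Computational Biology*, 4:415–431, 1997.

[14] Andrés Varón and Ward C. Wheeler. The tree alignment problem. *BMC Bioinformatics*, 13:293, 2012.

[15] Lusheng Wang and Dan Gusfield. Improved approximation algorithms for tree alignment. *Journal of Algorithms*, 25:255–273, 1997.

[16] Lusheng Wang, Tao Jiang, and Eugene L. Lawler. Approximation algorithms for tree alignment with a given phylogeny. *Algorithmica*, 16:302–315, 1996.

[17] Ward C. Wheeler. Optimization alignment: The end of multiple sequence alignment in phylogenetics? *Cladistics*, 12:1–9, 1996.
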